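# A Short Proof that Halfspaces Are Learnable with Malicious Noise in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen (2023) proved that homogeneous halfspaces in $\mathbb R^d$ can be learned to error $\epsilon$ under any isotropic log-concave distribution, with malicious noise of rate $\Omega(\epsilon)$, from $m=\tilde O(d/\epsilon)$ samples and in time $\tilde O(md)$. We give a short, self-contained proof of this theorem. The learner is a batch Perceptron that filters its mistakes before averaging them. In round $p$, the filter charges each point according to the $p$-th power of the current second-moment matrix, and it deletes the point once its total charge exceeds a fixed budget. Adding up the charges in two ways is the entire analysis of the filter. We use no matrix multiplicative weights, regret bounds, hinge loss or localization to a band. The only imported results are standard concentration inequalities and basic facts about log-concave densities.

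## 1 INTRODUCTION

This paper concerns PAC learning of a halfspace when an adversary controls part of the training data. The instances follow an unknown distribution $D$ on $\mathbb R^d$ that is *isotropic log-concave*: it has mean zero, identity covariance and a log-concave density. The target is an unknown unit vector $w^*$. A *clean sample* is a pair $(x,y)$ with $x\sim D$ and $y=\operatorname{sign}(w^*\cdot x)$. The learner seeks a unit vector $w$ with small error
$$\operatorname{err}_D(w):=\Pr_{x\sim D}\big(\operatorname{sign}(w\cdot x)\ne\operatorname{sign}(w^*\cdot x)\big).$$

**Definition 1** (Malicious noise). Each call to the oracle $\mathrm{EX}(D,w^*)$ is corrupted with probability $\eta$, independently of the past. An uncorrupted call returns a fresh clean sample. A corrupted call returns any pair in $\mathbb R^d\times\{-1,1\}$, chosen by a computationally unbounded adversary who knows $D$, $w^*$, the algorithm and the whole history, including the learner's coin tosses.

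Awasthi et al. (2017) tolerated $\eta=\Omega(\epsilon)$ in polynomial time, Shen (2021b) reduced the sample size to $\tilde O(d/\epsilon)$, and Shen (2023) made the running time nearly linear. Each of these proofs builds on the one before. The last also needs a matrix regret bound, the sketching and filtering routines of Dong et al. (2019), and online-to-batch conversion. This leads us to ask:

> *Can the nearly linear-time guarantee be proved directly, from elementary facts?*

### 1.1 Warmup: Trimming by Growing Powers

The hard step is to delete a few sample points, quickly, so that the rest have a bounded second moment in every direction. We use the following known inequality, whose two-line proof is in Appendix A.1.

**Lemma 2** (Jambulapati et al., 2020). *If $0\preceq M'\preceq M$ and $p\ge0$ is an integer, then $\operatorname{tr}\big((M')^{p+1}\big)\le\operatorname{tr}(M'M^p)$.*

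Suppose that $\xi n$ of the vectors $z_1,\dots,z_n$ are outliers, and that the others satisfy $\sum z_iz_i^\top\preceq nI$. In round $p=0,1,2,\dots$, let $M_p=\frac1n\sum z_iz_i^\top$ over the surviving points, and delete the $\xi n$ points with the largest scores $z_i^\top M_p^pz_i$. This lowers the total score at least as much as deleting the outliers would. Hence
$$\operatorname{tr}(M_{p+1}^{p+1})\le\operatorname{tr}(M_{p+1}M_p^p)\le\operatorname{tr}(M_p^p)\le\dots\le\operatorname{tr}(I)=d,$$
and the spectral norm is at most $2$ after about $\log_2d$ rounds.

This rule may delete about $\xi n\log d$ points, which would cost a factor $\log d$ in noise tolerance. Our filter avoids the loss by giving each point a single budget for all rounds.

### 1.2 Main Results

Throughout, $\ell:=\log\frac{ed}{\epsilon\delta}$.

**Theorem 3** (Main result). *There is an absolute constant $c>0$ with the following property. Let $D$ be isotropic log-concave, let $\epsilon,\delta\in(0,1)$, and let $\eta\le c\epsilon$. Algorithm 1 makes at most $m=\Theta(d\ell^3/\epsilon)$ calls to $\mathrm{EX}(D,w^*)$ and runs in time $O\big(md\log^3\frac{2d}{\delta}\big)$. With probability at least $1-\delta$, it outputs a unit vector $\hat w$ with $\operatorname{err}_D(\hat w)\le\epsilon$.*

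**Remark 4.** This gives Theorem 3 of Shen (2023) in full. The time bound there, $\tilde O(md\log^4\frac1\epsilon)$, also suppresses powers of $\log\frac1\delta$, as its proof shows. Alternatively, our running time is $O(md)$ for the equally admissible sample budget $m=\Theta(d\ell^6/\epsilon)$.

**Remark 5.** Like the randomized subroutines in Shen (2023), Algorithm 1 uses coins that are tossed after a batch has been received. If the adversary can foresee even future coins, the learner can be made deterministic, with running time $O(md\log^6\frac{2d}\delta)$ and the same guarantees otherwise. See Appendix A.6.

Table 1: What the two proofs use.

| Task | Shen (2023) | This work |
|---|---|---|
| Localization | Bands and trust regions | The Perceptron's own mistakes |
| Outlier removal | Norm pruning, nested loops, eigenvalue estimates, a one-dimensional filter, a matrix regret bound | One loop with one threshold |
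| Scores | Sketch of a matrix exponential | Sketch of a matrix power |
| Update | Hinge-loss minimization by SGD, online-to-batch conversion | One averaged step |
| Error guarantee | Cited from Shen (2021b) | Proved here |

### 1.3 Related Works

The closest work on our filter is the trace-of-powers approach of Diakonikolas et al. (2022a, Section 2.3), developed further by Diakonikolas et al. (2022b). It replaces the regret bound used by Dong et al. (2019) with Lemma 2. We take from this line of work the idea of scoring points by sketched matrix powers. Those algorithms fix an exponent of order $\log d$ and call an inner filtering routine repeatedly to drive down a potential. Diakonikolas et al. (2023) also raise the exponent in stages, starting from $\log d$. Substituting such a filter into Shen (2023) would shorten the outlier-removal step but leave the rest of that proof in place.

We have not seen our rule before, in which the exponent rises by one per round and all rounds share one budget. It needs no inner routine, stopping test or initial norm bound. As a mean estimator for an outlier fraction $\xi$, it guarantees error $O(\xi^{1/4})$ instead of the optimal $O(\xi^{1/2})$, but we need only a small constant. Spectral outlier removal itself is much older; see Klivans et al. (2009) and Diakonikolas et al. (2016).

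Yan and Zhang (2017) and Shen (2021a) used Perceptron updates inside a band to handle label noise. Our tangent steps on the sphere, and their analysis through low-dimensional density bounds, follow Diakonikolas et al. (2020, 2022c). The comparison between error and angle appears in Balcan and Long (2013). Feeding robust mean estimates to gradient descent is due to Prasad et al. (2020) and Diakonikolas et al. (2019).

### 1.4 Roadmap

Section 2 gives the algorithm, and Section 3 derives Theorem 3 from three short statements. Appendix A proves the supporting statements, Appendix B lists the standard facts we import, and Appendix C fixes the constants.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite order. We set $M^0=I$ and $L:=\lceil\log_2(2d)\rceil$. The symbols $c,c_0,c_1,C_0,C_1,C_2,\lambda,\gamma,K$ denote positive absolute constants. Running time counts arithmetic operations and Gaussian draws.

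## 2 MAIN ALGORITHMS

### 2.1 The Batch Perceptron

Let $w$ be zero or a unit vector, and let $(x,y)$ be a clean sample. Put
$$g(w):=\mathbb E\big[yx\,\mathbf 1\{y\,w\cdot x\le0\}\big],\qquad P_w:=I-ww^\top .$$
Thus $g(w)$ is the mean Perceptron update. We will see that a step of constant size along $P_wg(w)$ shrinks the distance to $w^*$ by a constant factor. When $\|w-w^*\|\le r$, it therefore suffices to estimate $g(w)$ to within a small multiple of $r$. This is possible because the clean updates have second moment $O(r)$ in every direction, while $\eta$ is a small multiple of $r$.

Set
$$r_k:=\sqrt2\,(1-\gamma)^{k-1},\qquad m_k:=\lceil C_2d\ell^3/r_k\rceil,\qquad n_k:=4C_1r_km_k .$$
Let $T=O(\log\frac e\epsilon)$ be the first index with $C_1r_T\le\epsilon$.

**Algorithm 1** Main Algorithm

1. Set $w_0\leftarrow0$.
2. For phases $k=0,\dots,T-1$:
   - Draw $m_k$ samples $(x_i,y_i)$ from the oracle, and set $z_i\leftarrow y_ix_i\,\mathbf 1\{y_i\,w_k\cdot x_i\le0\}$.
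   - Set $S\leftarrow\mathrm{FILTER}(z_1,\dots,z_{m_k};\,n_k,\frac{\delta}{2T})$ and $\hat g\leftarrow\frac1{m_k}\sum_{i\in S}z_i$.
   - Set $v\leftarrow w_k+\lambda P_{w_k}\hat g$ and $w_{k+1}\leftarrow v/\|v\|$.
3. Return $\hat w\leftarrow w_T$.

If more than $n_k$ of the $z_i$ are nonzero, or if $v=0$, the algorithm stops and returns an arbitrary unit vector.

### 2.2 FILTER: Outlier Removal on a Budget

**Algorithm 2** $\mathrm{FILTER}(z_1,\dots,z_N;\,n,\delta')$

*Require:* $n\ge1$, and at most $n$ of the $z_i$ are nonzero.

1. Set $S_0\leftarrow\{i:z_i\ne0\}$.
2. For rounds $p=0,\dots,L-1$, writing $M_p:=\frac1{Kn}\sum_{i\in S_p}z_iz_i^\top$:
   - Use SCORE to compute, for all $i\in S_0$, numbers $s_{i,p}$ with
   $$z_i^\top M_p^pz_i\;\le\; s_{i,p}\;\le\;2\,z_i^\top M_p^pz_i.\tag{1}$$
   - Set $S_{p+1}\leftarrow\{i\in S_0:\ s_{i,0}+\dots+s_{i,p}\le Kd\}$.
3. Return $S\leftarrow S_L$.

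### 2.3 SCORE: Sketching a Matrix Power

The matrix $M_p$ is never formed. Let $A$ have rows $\mathbf 1\{i\in S_p\}\,z_i^\top/\sqrt{Kn}$ for $i\in S_0$, so that $M_p=A^\top A$. Let $B=\cdots AA^\top A$ be the alternating product with $p$ factors that ends in $A$, with $B=I$ when $p=0$. Then $B^\top B=M_p^p$.

SCORE draws a fresh standard Gaussian matrix $\Pi$ with $q=\lceil72\log(2nL/\delta')\rceil$ rows and returns the Johnson–Lindenstrauss estimates
$$s_{i,p}:=\tfrac3{2q}\|\Pi Bz_i\|^2 .$$

**Lemma 6** (SCORE). *With probability at least $1-\delta'$, (1) holds in every round. FILTER runs in time $O(Nd+ndL^2q)$.*

## 3 PERFORMANCE GUARANTEES

The first statement is deterministic and assumes nothing about the origin of the vectors.

**Theorem 7** (FILTER). *If (1) holds in every round, then the output $S$ of FILTER satisfies:*

*(a) $\sum_{i\in S}z_iz_i^\top\preceq2KnI$;*

*(b) $|G\setminus S|\le4n/K$ for every $G\subseteq S_0$ with $\sum_{i\in G}z_iz_i^\top\preceq nI$.*

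The second describes the Perceptron's mistakes on clean data.

**Lemma 8.** *There are absolute constants $C_1\ge2$ and $0<c_1\le1$ with the following property. Let $w$ be zero or a unit vector, let $\Delta=\|w-w^*\|$, and let $(x,y)$ be a clean sample.*

*(a) For every unit vector $u$,*
$$\mathbb E\big[(1+(u\cdot x)^2)\,\mathbf 1\{y\,w\cdot x\le0\}\big]\le C_1\Delta .$$
*In particular, $\|g(w)\|\le C_1\Delta$ and $\operatorname{err}_D(w)\le C_1\Delta$.*

*(b) If $\Delta\le\sqrt2$, then $w^*\cdot P_wg(w)\ge c_1\Delta^2$.*

The third says that the filtered average is accurate.

**Lemma 9.** *Condition on any history before phase $k$ for which $\|w_k-w^*\|\le r_k$. With probability at least $1-\delta/T$, at most $n_k$ of the $z_i$ are nonzero and $\|\hat g-g(w_k)\|\le\gamma r_k$.*

*Proof of Theorem 3.* We take $\lambda=c_1/C_1^2\le1$ and $\gamma=c_1^2/(4C_1^2)\le\frac1{16}$, so that $1<r_0<2$ and $r_1=\sqrt2$. Write $\Delta_k=\|w_k-w^*\|$. We show by induction that $\Delta_k\le\min\{r_k,\sqrt2\}$, starting from $\Delta_0=1$. Each step uses Lemma 9 once, so the total failure probability is at most $\delta$.

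Let $h=P_{w_k}g(w_k)$, which is orthogonal to $w_k$. By Lemma 8,
$$\|w_k+\lambda h-w^*\|^2=\Delta_k^2-2\lambda\,w^*\cdot h+\lambda^2\|h\|^2\le(1-2\lambda c_1+\lambda^2C_1^2)\Delta_k^2=(1-4\gamma)\Delta_k^2 .$$
Together with Lemma 9, this gives
$$\|v-w^*\|\le(1-2\gamma)\Delta_k+\gamma r_k.\tag{2}$$
For $k=0$ the right side is less than $1$. Hence $v\cdot w^*>0$, and $\Delta_1\le\sqrt2=r_1$.

For $k\ge1$ we have $\|v\|\ge1$, because the step is orthogonal to the unit vector $w_k$. Normalizing $v$ is then the projection onto the unit ball, which cannot increase the distance to $w^*$. So (2) gives $\Delta_{k+1}\le(1-\gamma)r_k=r_{k+1}$. This completes the induction, and Lemma 8(a) yields $\operatorname{err}_D(w_T)\le C_1r_T\le\epsilon$.

The $m_k$ grow geometrically and $r_{T-1}=\Theta(\epsilon)$, so $m:=\sum_{k<T}m_k=\Theta(d\ell^3/\epsilon)$. Every call to FILTER has $n_k=O(d\ell^3)=O(\epsilon m)$ and $q=O(\ell)$. By Lemma 6, the total time is $O(md+md\,L^2\cdot\epsilon T\ell)$. Since $\epsilon T\ell=O(\log\frac{2d}\delta)$, this is $O(md\log^3\frac{2d}\delta)$. ∎

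## 4 CONCLUSION AND OPEN QUESTIONS

Two facts suffice for learning halfspaces with malicious noise in nearly linear time. The Perceptron's mistakes are already localized, and a bounded second moment can be enforced by $O(\log d)$ rounds of charges against one budget. We do not know whether an equally simple rule attains the optimal $O(\sqrt\xi)$ error for robust mean estimation. The question of Shen (2023) about sparse halfspaces is also untouched by our argument.

## A OMITTED PROOFS

### A.1 Proof of Lemma 2

Let $u$ be a unit eigenvector of $M'$ with eigenvalue $\mu$. Jensen's inequality in an eigenbasis of $M$ gives $u^\top M^pu\ge(u^\top Mu)^p\ge\mu^p$. Multiply by $\mu$ and sum over an orthonormal eigenbasis of $M'$. ∎

### A.2 Proof of Lemma 6

Given the earlier rounds, $\|\Pi Bz_i\|^2$ is distributed as $z_i^\top M_p^pz_i$ times a $\chi^2_q$ variable. By Lemma 11(a), each of the at most $nL$ instances of (1) fails with probability at most $2e^{-q/72}\le\delta'/(nL)$. Multiplying from left to right computes $\Pi B$ in time $O(Lqnd)$. Applying the result to all nonzero $z_i$ takes time $O(qnd)$, and there are $L$ rounds. ∎

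### A.3 Proof of Theorem 7

Define $M_L$ from $S_L$ as in Algorithm 2. The sets $S_p$ decrease, so $M_{p+1}\preceq M_p$. The scores that a point receives in the rounds it survives total at most $Kd$. By Lemma 2 and (1),
$$\sum_{p=1}^{L}\operatorname{tr}(M_p^p)\le\sum_{p=0}^{L-1}\operatorname{tr}(M_{p+1}M_p^p)\le\frac1{Kn}\sum_{i\in S_0}\ \sum_{p:\,i\in S_{p+1}}s_{i,p}\le d.\tag{3}$$
In particular $\|M_L\|\le d^{1/L}\le2$, which is (a).

The scores of a deleted point total more than $Kd$. By (1), the hypothesis on $G$, and (3) together with $\operatorname{tr}(M_0^0)=d$,
$$Kd\,|G\setminus S|\le\sum_{p=0}^{L-1}\sum_{i\in G}s_{i,p}\le2n\sum_{p=0}^{L-1}\operatorname{tr}(M_p^p)\le4nd,$$
which is (b). ∎

### A.4 Proof of Lemma 8

If $w=0$, then $\Delta=1$, the left side of (a) is $2$, and the left side of (b) is $\mathbb E|w^*\cdot x|\ge c_0/81$ by Lemma 10(b). The cases $w=\pm w^*$ are immediate. Otherwise, let $\theta\in(0,\pi)$ be the angle between $w$ and $w^*$, so that $\Delta=2\sin(\theta/2)\ge2\theta/\pi$.

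(a) Project onto $V=\operatorname{span}(w,w^*,u)$, which has dimension $2$ or $3$. Up to a null set, the mistakes form the double wedge on which $w\cdot x$ and $w^*\cdot x$ have opposite signs. This wedge covers a fraction $\theta/\pi$ of every sphere about the origin. By Lemma 10(b), the expectation is at most
$$\frac\theta\pi\int_V(1+\|x\|^2)\,C_0e^{-\|x\|/C_0}\,dx\le C_1\Delta$$
for a large enough $C_1$. The two consequences follow because $1+t^2\ge\max\{|t|,1\}$.

(b) Here $\theta\le\pi/2$. Project onto the plane of $w$ and $w^*$, with coordinates in which $w=(1,0)$ and $w^*=(\cos\theta,\sin\theta)$. Then
$$w^*\cdot P_wg(w)=\mathbb E\big[yx_2\sin\theta\;\mathbf 1\{y\,w\cdot x\le0\}\big].$$
The integrand is nonnegative, since $yx_2\sin\theta=|w^*\cdot x|-(y\,w\cdot x)\cos\theta$. We may thus keep only the sector with polar coordinates $\rho\le\frac19$ and $\frac\pi2<\phi<\frac\pi2+\theta$, on which $y=1$ and $w\cdot x\le0$. By Lemma 10(b),
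$$w^*\cdot P_wg(w)\ge c_0\sin\theta\int_0^{1/9}\rho^2\,d\rho\int_{\pi/2}^{\pi/2+\theta}\sin\phi\,d\phi=\frac{c_0}{3^7}\sin^2\theta .$$
Finally, $\sin^2\theta\ge1-\cos\theta=\Delta^2/2$. ∎

### A.5 Proof of Lemma 9

Write $w,r,n$ for $w_k,r_k,n_k$, and put $N=m_k$. Then $n=4C_1rN$, and $\epsilon<C_1r$ because $k<T$. We take $K=(48C_1/\gamma)^2$ and $c=K^{-2}$.

*The clean sample.* We may imagine that every call draws a clean sample $(x_i^\circ,y_i^\circ)$, which the adversary overwrites if the call is corrupted. These clean samples are i.i.d. Let $R=\sqrt d\,(1+2\log\frac1{c\epsilon})$, so that $\Pr(\|x_i^\circ\|>R)\le(c\epsilon)^2$ by Lemma 10(c). Define
$$a_i=\mathbf 1\{y_i^\circ\,w\cdot x_i^\circ\le0,\ \|x_i^\circ\|\le R\},\qquad z_i^\circ=a_iy_i^\circ x_i^\circ,\qquad \zeta_i=(a_i,z_i^\circ)\in\mathbb R^{d+1}.$$
By Cauchy–Schwarz and isotropy, the truncation barely moves the mean:
$$\|\mathbb Ez_1^\circ-g(w)\|\le\sup_{\|u\|=1}\mathbb E\big[|u\cdot x|\,\mathbf 1\{\|x\|>R\}\big]\le c\epsilon\le\gamma r/3.\tag{4}$$

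Let $J$ be the set of calls that are corrupted or have $\|x_i^\circ\|>R$. Then $z_i=z_i^\circ$ for $i\notin J$, and $|J|$ is binomial with mean at most $2c\epsilon N\le cn/2$.

Let $\Sigma=\mathbb E\zeta_1\zeta_1^\top$ and $\hat\Sigma=\frac1N\sum_i\zeta_i\zeta_i^\top$. Every unit vector in $\mathbb R^{d+1}$ has the form $(\alpha,\beta u)$ with $\alpha^2+\beta^2=1$ and $\|u\|=1$. Its squared inner product with $\zeta_i$ is at most $a_i(1+(u\cdot x_i^\circ)^2)$, so Lemma 8(a) gives $\|\Sigma\|\le C_1r$. Also $\|\zeta_i\|^2\le1+R^2=O(d\ell^2)$ and $rN\ge C_2d\ell^3$. By Lemma 11(b) and (c),
$$|J|\le cn\qquad\text{and}\qquad\|\hat\Sigma-\Sigma\|\le\gamma r/3,$$
except with probability $e^{-cn/6}+2(d+1)e^{-\Omega(C_2\ell)}$. Since $T=O(1/\epsilon)$, this is at most $\delta/(2T)$ for a large enough $C_2$.

Assume that both bounds hold. Then $\|N\hat\Sigma\|\le2C_1rN=n/2$. The two diagonal blocks of $\hat\Sigma$ and the off-diagonal block of $\hat\Sigma-\Sigma$ give
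$$\sum_ia_i\le\frac n2,\qquad\sum_iz_i^\circ z_i^{\circ\top}\preceq nI,\qquad\Big\|\frac1N\sum_iz_i^\circ-\mathbb Ez_1^\circ\Big\|\le\frac{\gamma r}3.\tag{5}$$

*The filtered sample.* At most $n/2+|J|\le n$ of the $z_i$ are nonzero. By Lemma 6, Theorem 7 applies except with probability $\delta/(2T)$. By (5), we may use it with $G=S_0\setminus J$. Now
$$\sum_{i\in S}z_i-\sum_{i=1}^Nz_i^\circ=\sum_{i\in S\cap J}z_i-\sum_{i\in J\cup(G\setminus S)}z_i^\circ .$$
By Cauchy–Schwarz, any $t$ vectors with $\sum v_iv_i^\top\preceq\sigma I$ satisfy $\|\sum v_i\|\le\sqrt{t\sigma}$. The first sum on the right has $t\le n/K^2$ and $\sigma=2Kn$. The second has $t\le5n/K$ and $\sigma=n$. Therefore
$$\Big\|\hat g-\frac1N\sum_iz_i^\circ\Big\|\le\frac{(\sqrt2+\sqrt5)\,n}{N\sqrt K}\le\frac{16C_1r}{\sqrt K}=\frac{\gamma r}3.\tag{6}$$
Adding (4), the last bound in (5), and (6) proves the lemma. ∎

### A.6 Proof of Remark 5

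Only SCORE tosses coins, and we replace them with further oracle calls. Fix $a\in\mathbb R^d$. By Lemma 10(a) and Chebyshev's inequality, a new call is uncorrupted and returns an instance $x$ with
$$\|a\|^2\le400(a\cdot x)^2\le6400\|a\|^2$$
with probability at least $1-\eta-\frac1{10}-\frac1{16}\ge\frac34$, independently of the past. By Hoeffding's inequality, the median of $400(a\cdot x)^2$ over $q$ calls lies in this range except with probability $e^{-q/8}$.

In each round, pad $B$ with zero rows and cut it into $O(\ell^3)$ blocks $B^{(j)}\in\mathbb R^{d\times d}$. Make $q=O(\ell)$ new calls, estimate every $\|B^{(j)}z_i\|^2$ by such a median, and let $s_{i,p}$ be the sum over $j$. By a union bound, with probability at least $1-\delta'$, (1) holds in all rounds with $6400$ in place of $2$.

The constant $4$ in Theorem 7(b) becomes $12800$, so (6) holds with $K=(1380C_1/\gamma)^2$. The rest of the analysis is unchanged. There are $qLT=O(\ell^3)$ extra calls. Each product $x^\top B^{(j)}$ costs $O(Lnd)$, so scoring is slower by a factor $O(\ell^3)$. The total time is $O(md+md\,L^2\cdot\epsilon T\ell^4)=O(md\log^6\frac{2d}\delta)$. ∎

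## B USEFUL LEMMAS

**Lemma 10** (Lovász and Vempala, 2007, Section 5). *Let $x$ be isotropic log-concave in $\mathbb R^d$.*

*(a) Its orthogonal projection onto any subspace is isotropic log-concave. One-dimensional projections have density at most $1$.*

*(b) The density $f$ of a projection of dimension at most $3$ satisfies $f(v)\ge c_0$ for $\|v\|\le\frac19$, and $f(v)\le C_0e^{-\|v\|/C_0}$ for all $v$.*

*(c) $\Pr(\|x\|>t\sqrt d)\le e^{1-t}$ for all $t\ge1$.*

The upper bound in (b) is often stated only as $f=O(1)$. The decay follows from that form. The convex set $\{f\ge c_0/e\}$ contains the ball of radius $\frac19$ and has volume at most $e/c_0$, so it lies in an open ball of constant radius $\rho$ about the origin. Concavity of $\log f$ along rays then gives $f(v)\le f(0)e^{-\|v\|/\rho}$ for $\|v\|\ge\rho$.

**Lemma 11** (Concentration).

*(a) (Wainwright, 2019, Chapter 2.) For $t\in(0,1)$, $\Pr(|\chi_q^2/q-1|\ge t)\le2e^{-qt^2/8}$.*

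*(b) (Chernoff.) A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.*

*(c) (Matrix Bernstein; Tropp, 2012, Theorem 1.4, applied to $\pm(\zeta_i\zeta_i^\top-\Sigma)$.) Let $\zeta_1,\dots,\zeta_N\in\mathbb R^{d+1}$ be i.i.d., with $\|\zeta_i\|^2\le U$ and $\Sigma=\mathbb E\zeta_1\zeta_1^\top$. For $t>0$,*
$$\Pr\Big(\Big\|\frac1N\sum_i\zeta_i\zeta_i^\top-\Sigma\Big\|\ge t\Big)\le2(d+1)\exp\Big(-\frac{Nt^2}{2U(\|\Sigma\|+t)}\Big).$$

## C HYPER-PARAMETER SETTING FOR ALGORITHM 1

Each constant depends only on those chosen before it. Lemma 10 supplies $c_0$ and $C_0$, and Lemma 8 supplies $c_1$ and $C_1$. Then
$$\lambda=\frac{c_1}{C_1^2},\qquad\gamma=\frac{c_1^2}{4C_1^2},\qquad K=\Big(\frac{48C_1}\gamma\Big)^2,\qquad c=\frac1{K^2}.$$
Last, $C_2$ is taken large enough for the probability bound in Appendix A.5.
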